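# Minimax accuracy of the autoregression bootstrap for kernel smoothers

Claude

*Autonomous unpublished manuscript*

The autoregression bootstrap is known to estimate consistently the laws of kernel estimates of the conditional mean and variance in a first-order nonparametric autoregression. We determine its rate for bandwidths of order $T^{-1/5}$, assuming a drift condition and a positive, smooth, rapidly decreasing innovation density. The Kolmogorov error is at most a constant times the sum of $T^{-1/2}$ and an explicit error of the pilot estimates. On known Hölder classes of smoothness $s>2$ with seven stationary moments, suitable pilots give the rate $T^{-(s-2)/(2s+1)}$. For second-order kernels, and classes containing the models near Gaussian white noise, no estimate of these laws has a better rate. For the conditional mean, this rate beats the regression and wild bootstraps if $s>11/3$ and the slope is non-zero. It beats every normal approximation if $s>12$ and the leading skewness term is non-zero.

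*Keywords:* bootstrap; Edgeworth expansion; kernel estimates; minimax rate; nonparametric heteroscedastic autoregression

## 1. Introduction

Suppose that $X_0,\dots,X_T$ are observed from the model

$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1},\tag{1}$$

where the innovations are i.i.d., are independent of $X_0$, and have mean 0, variance 1 and density $f$. With $K_h=h^{-1}K(\cdot/h)$ and weights $w_t(x)=K_h(x-X_t)/\sum_{i=1}^{T-1}K_h(x-X_i)$, the usual estimates of $m$ and $\sigma^2$ are

$$\hat m_h(x)=\sum_{t=1}^{T-1}w_t(x)X_{t+1},\tag{2}$$

$$\hat\sigma^2_{1,h}(x)=\sum_{t=1}^{T-1}w_t(x)X_{t+1}^2-\hat m_h^2(x),\qquad
\hat\sigma^2_{2,h}(x)=\sum_{t=1}^{T-1}w_t(x)\{X_{t+1}-\hat m_h(X_t)\}^2.\tag{3}$$

The weights are set to zero if their denominator vanishes. The *autoregression bootstrap* recomputes these estimates on a path of

$$X^*_{t+1}=\tilde m(X_t^*)+\tilde\sigma(X_t^*)\varepsilon^*_{t+1},\tag{4}$$

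where $\tilde m$ and $\tilde\sigma$ are pilot estimates and the $\varepsilon_t^*$ are conditionally i.i.d. with an estimated density $\tilde f$.

The main theorem of Franke, Kreiss and Mammen (2002), cited below as FKM, states that this bootstrap is consistent for all three estimates when $h\asymp T^{-1/5}$ and (1) is a contraction. FKM also prove consistency of the *regression bootstrap* and the *wild bootstrap*, which keep the observed design. Their simulations favour the autoregression bootstrap, but their theorems give no rates and so do not rank the methods.

Franke, Kreiss, Mammen and Neumann (2002) proved geometric ergodicity of the bootstrap process and treated confidence bands. Further work concerns volatility estimates (Franke *et al.* 2004), functional data (Krebs and Franke 2018) and prediction (Politis and Wu 2023). Confidence bands based on the wild bootstrap are due to Neumann and Kreiss (1998).

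The closest results on rates are for independent data. For the unconditional law of a kernel regression estimate, Cao-Abad (1991) obtained the bounds $T^{-2/5}$ for the normal limit with known parameters, $T^{-2/9}$ for its plug-in version and $T^{-1/5}$ for the wild bootstrap. Cao-Abad and González-Manteiga (1993) studied a smoothed bootstrap that redraws the design. Edgeworth expansions for kernel regression appear in Hall (1992) and Calonico *et al.* (2018). For dependent data, Horowitz (2003) obtained refinements of a Markov bootstrap for smooth functions of means, and Kuffner *et al.* (2019) optimized the block bootstrap for density estimates. We know of no sharp rate for the autoregression bootstrap of (2) or (3).

This paper supplies such a rate. Under the drift and smoothness conditions of Section 2.1, consistency is replaced by a finite-sample inequality with remainder $T^{-1/2}$. This remainder is smaller than the order $T^{-2/5}$ of the first Edgeworth term. On the Hölder classes of Section 2.2 the inequality yields the rate

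$$r_T=T^{-(s-2)/(2s+1)},$$

which is minimax under the conditions of Section 2.3. It is the rate for estimating a second derivative at a point (Stone 1980), and its exponent tends to $1/2$ as $s\to\infty$.

The proof uses the spectral method of Nagaev (1957). A kernel sum perturbs the transition operator by only $O(h)$, uniformly over all frequencies, and this gives expansions that are uniform over models. The quadratic terms are handled by removing a block of observations from them, a device known from $U$-statistics (Chan and Wierman 1977; Bickel *et al.* 1986).

Section 2.1 contains the inequality, Section 2.2 the pilot estimates and Section 2.3 the lower bound. Other approximations are compared in Section 2.4. All proofs are in Section 3.

## 2. Main results: accuracy of the bootstrap

### 2.1. Autoregression bootstrap

Fix a point $x_0$ and put $n=(T-1)h$. Let $\mathcal L_0,\mathcal L_1,\mathcal L_2$ be the laws of

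$$S_0=\sqrt n\{\hat m_h(x_0)-m(x_0)\},\qquad S_j=\sqrt n\{\hat\sigma^2_{j,h}(x_0)-\sigma^2(x_0)\},\quad j=1,2.$$

Let $\mathcal L_{j,\mathrm B}$ be the conditional laws of the same statistics computed from (4) and centred at $\tilde m(x_0)$ or $\tilde\sigma^2(x_0)$. We write $d_{\rm K}$ for the Kolmogorov distance, which is unchanged if $\sqrt n$ is replaced by $\sqrt{Th}$.

Fix constants $0<\lambda<1$, $M\ge1$ and $M_k$, $k\geq 0$, and a positive continuous function $\underline f$. We use the following conditions.

**(A1)** For all $x$, $\sigma(x)\ge1/M$ and $\mathrm E|m(x)+\sigma(x)\varepsilon_1|\le\lambda|x|+M$. Moreover, $\mathrm E|X_0|\le M/(1-\lambda)$.

**(A2)** The density $f$ has mean 0 and variance 1, and $f\ge\underline f$. It is twice continuously differentiable, with $|f^{(i)}(e)|\le M_k(1+|e|)^{-k}$ for $i\le2$ and all $e$ and $k$.

**(A3)** On $J_h=[x_0-2h,x_0+2h]$, the functions $m$ and $\sigma$ have continuous first and second derivatives bounded by $M$.

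**(A4)** $K$ is symmetric and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$ and has integral 1. The bandwidth satisfies $Th^5\to B^2>0$.

Under (A1)–(A2) there is a unique stationary density $p$, and the stationary version satisfies the condition on $X_0$. The pilot error has a local and a global part:

$$\delta_{\rm loc}=\max_{i\le2}\sup_{J_h}\big(|\tilde m^{(i)}-m^{(i)}|+|\tilde\sigma^{(i)}-\sigma^{(i)}|\big),\qquad
\delta=\int d(x)p(x)\,\mathrm dx+\|\tilde f-f\|_*.$$

Here $d=\min(1,|\tilde m-m|+|\tilde\sigma-\sigma|)$ and $\|u\|_*=\sup_e(1+|e|)^8(|u(e)|+|u'(e)|)$. Put

$$\Delta=\delta_{\rm loc}+\delta\log(2+1/\delta),$$

where the second term is zero if $\delta=0$.

**Theorem 1.** *Assume* (A4), *and let model* (1) *satisfy* (A1)–(A3). *For every sample for which model* (4) *also satisfies* (A1)–(A3),

$$\max_{j=0,1,2}d_{\rm K}(\mathcal L_{j,\mathrm B},\mathcal L_j)\le C\,(\Delta+T^{-1/2}).$$

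*The constant $C$ depends only on $x_0,\lambda,M,(M_k),\underline f,K$ and the bandwidth sequence.*

These assumptions and those of FKM are not nested. We need neither contraction nor smoothness of $m$ and $\sigma$ outside $J_h$. On the other hand, we require rapid decay of $f$, a continuous kernel, local smoothness of $\sigma$ also for $j=0$, and pilots that obey the same kind of conditions as the model. As in the proofs of FKM, one bandwidth is used throughout (2)–(3).

### 2.2. Choice of the pilot estimates

In the rest of Section 2 the observed process is stationary. Fix a real number $s>2$. Let $\|u\|_{s,x}$ be the Hölder norm of order $s$ on $[x-1,x+1]$, based on the derivatives up to order $\lceil s\rceil-1$.

Let $\mathcal F_s$ be the set of densities with mean 0 and variance 1 such that $f\ge\underline f$ and $\|f\|_{s,e}\le M_k(1+|e|)^{-k}$ for all $e$ and $k$. This set is convex and, by the Arzelà–Ascoli theorem, compact in $L^2$. Let $\Theta_s$ consist of the triples $(m,\sigma,f)$ with $f\in\mathcal F_s$ such that, for all $x$,

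$$\sigma(x)\ge1/M,\qquad m^2(x)+\sigma^2(x)\le\lambda^2x^2+M^2,\qquad \|m\|_{s,x}+\|\sigma\|_{s,x}\le M(1+|x|),$$

and such that $\int|x|^7p(x)\,\mathrm dx\le M$. These models satisfy (A1)–(A3) with a larger $M$.

The model simulated by FKM has $m(x)=4\sin x$, $\sigma^2(x)=0.5+0.25x^2$ and normal innovations. It violates their contraction condition. With suitable constants it belongs to $\Theta_s$ for every $s$; its eighth moment is finite because $\mathrm E(\varepsilon_1/2)^8<1$.

Our pilots are truncated, oversmoothed kernel estimates, as in FKM (see also Härdle and Marron 1991), but with a kernel of higher order. Let $g=T^{-1/(2s+1)}$, so that $r_T=g^{s-2}$. Let $L$ be a $C^3$ kernel supported in $[-1,1]$, with $\int L=1$ and $\int u^iL(u)\,\mathrm du=0$ for integers $1\le i<s$. With $T_1=\lfloor T/2\rfloor$, put

$$\hat\mu_k(x)=\frac1{T_1}\sum_{t=1}^{T_1}L_g(x-X_t)X_{t+1}^k,\qquad
\check m=\frac{\hat\mu_1}{\hat\mu_0},\qquad
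\check\sigma=\Big(\frac{\hat\mu_2}{\hat\mu_0}-\check m^2\Big)_+^{1/2}.$$

Where $\hat\mu_0\le0$, take $(\check m,\check\sigma)=(0,1)$. Define $(\tilde m(x),\tilde\sigma(x))$ as the Euclidean projection of $(\check m(x),\check\sigma(x))$ onto the convex set

$$\{(a,b):\ b\ge1/(2M),\ a^2+b^2\le\lambda^2x^2+4M^2\}.$$

The second half of the sample provides residuals. Let $I=\{t:\ T_1+2\le t<T,\ |X_t-x_0|\le1\}$ and

$$\check f(e)=\frac1{\#I}\sum_{t\in I}L_g(e-\hat\varepsilon_{t+1}),\qquad
\hat\varepsilon_{t+1}=\frac{X_{t+1}-\tilde m(X_t)}{\tilde\sigma(X_t)},$$

with $\check f=0$ if $I$ is empty. Let $\tilde f$ be the $L^2$ projection of $\check f$ onto $\mathcal F_s$, and start (4) at $X_0^*=0$. The construction uses $s$ and the constants of the class; we do not consider adaptation to them.

**Theorem 2.** *Assume* (A4), *and let $s>2$. With these pilots,*

$$\lim_{c\to\infty}\limsup_{T\to\infty}\sup_{\Theta_s}P\Big\{\max_{j=0,1,2}d_{\rm K}(\mathcal L_{j,\mathrm B},\mathcal L_j)>c\,r_T\Big\}=0.$$

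### 2.3. A lower bound

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The conditions on $\phi$ and $M$ below place Gaussian white noise and its small perturbations in $\Theta_s$.

**Theorem 3.** *Assume* (A4), *$s>2$, $\int u^2K(u)\,\mathrm du\ne0$, $\phi\in\mathcal F_s$ and $M\ge50$. There is a $c>0$ such that, for $j=0,1,2$,*

$$\liminf_{T\to\infty}\ \inf_{\hat{\mathcal L}}\ \sup_{\Theta_s}P\{d_{\rm K}(\hat{\mathcal L},\mathcal L_j)\ge c\,r_T\}\ge\tfrac14,$$

*where the infimum is over all estimates based on $X_0,\dots,X_T$.*

### 2.4. Regression bootstrap, wild bootstrap and normal approximation

The regression and wild bootstraps compute (2) from the pairs $(X_t,X^*_{t+1})$, where, respectively,

$$X^*_{t+1}=\tilde m(X_t)+\tilde\sigma(X_t)\varepsilon^*_{t+1}\qquad\text{or}\qquad
X^*_{t+1}=\tilde m(X_t)+\{X_{t+1}-\hat m_h(X_t)\}\bar\eta_{t+1}.$$

The $\bar\eta_t$ are i.i.d. and independent of the data, with mean 0, variance 1 and a finite third absolute moment. We use the pilots of Section 2.2. Let $\mathcal L_{\rm F}$ be the conditional law of $\sqrt n\{\hat m_h^*(x_0)-\tilde m(x_0)\}$ under either scheme.

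**Theorem 4.** *Assume* (A4), *and fix a model in $\Theta_s$.*

(i) *If $s>11/3$, then, with $\mathcal N$ standard normal,*

$$h^{-1}d_{\rm K}(\mathcal L_{\rm F},\mathcal L_0)\ \xrightarrow{\ d\ }\ \frac{|m'(x_0)|}{\sigma(x_0)}\left(\frac{\int u^2K^2(u)\,\mathrm du}{2\pi\int K^2(u)\,\mathrm du}\right)^{1/2}|\mathcal N|.$$

(ii) *If $\mathrm E\varepsilon_1^3\int K^3\neq0$, then $\liminf_T T^{2/5}\inf_{a\in\mathbb R,\,b>0}d_{\rm K}(N(a,b),\mathcal L_0)>0$.*

Now $r_T=o(T^{-1/5})$ for $s>11/3$, and $r_T=o(T^{-2/5})$ for $s>12$. In the first range the autoregression bootstrap is therefore strictly more accurate than both fixed-design schemes when $m'(x_0)\ne0$. In the second range, under the condition in (ii), it is strictly more accurate than the best normal approximation.

The error in (i) arises from freezing the design, and not from ignoring serial dependence. It concerns estimation of the unconditional law $\mathcal L_0$ and does not by itself imply poor coverage of confidence intervals.

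## 3. Proofs

The letters $c,C,C_l,\dots$ denote positive constants that depend only on the constants in the assumptions. We may take $T$ large. Note that $h\asymp T^{-1/5}$ and $n^{-1/2}\asymp h^2$.

### 3.1. Proof of Theorem 1

Lemmas 3.3 and 3.4 below show that, for every model satisfying (A1)–(A3),

$$\sup_z|P(S_j\le z)-G(z)|\le CT^{-1/2},\tag{5}$$

where, with $y=(z-\beta)/\tau$,

$$G(z)=\Phi(y)-n^{-1/2}\phi(y)\Big\{\frac{\gamma_1}\tau+\frac{\gamma_2}{\tau^2}\,y+\frac{\gamma_3}{\tau^3}(y^2-1)\Big\}.\tag{6}$$

The five parameters depend on $j$, $T$ and the model. They are bounded by $C$, and $\tau\ge c$. By Lemma 3.4 they change by at most $C\Delta$ when the model is replaced by the pilots. On this parameter range, $G(z)$ is Lipschitz in the parameters, uniformly in $z$. Applying (5) to (1), and conditionally to (4), therefore proves the theorem.

We turn to the lemmas. Put $V(x)=1+|x|$ and

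$$q(x,y)=\frac1{\sigma(x)}f\Big(\frac{y-m(x)}{\sigma(x)}\Big),\qquad(\mathsf P\mu)(y)=\int q(x,y)\,\mu(\mathrm dx).$$

Measures are identified with their densities when these exist. A tilde marks quantities belonging to (4).

**Lemma 3.1.** *Under* (A1)–(A2), *$|m|+\sigma\le CV$. There is a unique stationary density $p$. It satisfies $\int Vp\le C$, $p+|p'|\le C$, and $p\ge c$ on $[x_0-2,x_0+2]$. For a constant $\rho<1$ and all measures $\mu$ of total mass zero,*

$$\int V\,\mathrm d|\mathsf P^k\mu|\le C\rho^k\int V\,\mathrm d|\mu|.\tag{7}$$

*If the pilots also satisfy* (A1)–(A2), *then $\sup(|\tilde p-p|+|\tilde p'-p'|)\le C\delta\log(2+1/\delta)$.*

**Proof.** Jensen's inequality gives $|m(x)|\le\lambda|x|+M$. Hence $\sigma(x)\mathrm E|\varepsilon_1|\le2(\lambda|x|+M)$, and $\mathrm E|\varepsilon_1|\ge c$ by (A2). This proves the growth bound. It follows that $q$ is bounded below by a positive constant on each compact square. Both $q$ and $\partial_yq$ are bounded.

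We use the following result of Hairer and Mattingly (2011, Theorems 1.3 and 3.2). Suppose that $\mathrm E\{V_0(X_1)\mid X_0=x\}\le\lambda V_0(x)+M$, where $V_0\geq0$. Suppose also that on $\{V_0\le R\}$, for some $R>2M/(1-\lambda)$, the transition laws dominate $\alpha>0$ times one probability measure. Then there is a unique invariant law, it integrates $V_0$, and the chain strictly contracts the total variation distance with weight $1+bV_0$. The number $b>0$ and the contraction factor depend only on $\lambda,M,R,\alpha$.

Taking $V_0(x)=|x|$ gives (7). The bounds on $p$ follow from the drift condition and $p=\mathsf Pp$.

For the last assertion, observe that

$$\int|\tilde q-q|(x,y)\,\mathrm dy+\max_{i\le1}\sup_y|\partial_y^i(\tilde q-q)(x,y)|\le C\{d(x)+\|\tilde f-f\|_*\}.\tag{8}$$

To see this, first replace $\tilde f$ by $f$. Then differentiate $b^{-1-i}f^{(i)}((y-a)/b)$ along the segment from $(a,b)=(m(x),\sigma(x))$ to $(\tilde m(x),\tilde\sigma(x))$, using $b\ge1/M$ and (A2). The left-hand side of (8) is also bounded by $C$, which permits the truncation in $d$.

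By telescoping and (8), $\int|\tilde{\mathsf P}^kp-p|\le k\int|(\tilde{\mathsf P}-\mathsf P)p|\le Ck\delta$. By (7), $\int|\tilde{\mathsf P}^kp-\tilde p|\le C\rho^k$. A choice $k\asymp\log(2+1/\delta)$ gives $\int|\tilde p-p|\le C\delta\log(2+1/\delta)$. Finally, for $i\le1$,

$$\tilde p^{(i)}(y)-p^{(i)}(y)=\int\partial_y^i\tilde q(x,y)(\tilde p-p)(x)\,\mathrm dx+\int\partial_y^i(\tilde q-q)(x,y)p(x)\,\mathrm dx,$$

and (8) completes the proof. □

A *local function* is a polynomial $\psi(u,e)$ in $e$ of degree at most 2, whose coefficients are measurable in $u$, are bounded by $C$ and vanish for $|u|>2$. Put $U_t=(X_t-x_0)/h$ and

$$\bar\psi(u)=\int\psi(u,e)f(e)\,\mathrm de,\qquad
\nu(\psi)=\iint\psi(u,e)p(x_0+hu)f(e)\,\mathrm du\,\mathrm de,$$

$$W(\psi)=n^{-1/2}\sum_{t=1}^{T-1}\{\psi(U_t,\varepsilon_{t+1})-h\nu(\psi)\}.$$

We also apply $\nu$ to other functions that vanish for $|u|>2$.

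Consider the Banach space of complex functions with norm $\|\mu\|=\sup|\mu|+\int V|\mu|$. Write $\ell(\mu)=\int\mu$ and $\Pi\mu=\ell(\mu)p$. The density $p_{\rm in}$ of $X_1$ has norm at most $C$. For a vector $\psi$ of at most three local functions, define

$$(\mathsf P_\xi\mu)(y)=\int\mu(x)q(x,y)\exp\Big\{i\xi\cdot\psi\Big(\frac{x-x_0}h,\frac{y-m(x)}{\sigma(x)}\Big)\Big\}\,\mathrm dx.$$

The Markov property gives, for bounded $F$,

$$\mathrm E\Big[\exp\Big\{i\xi\cdot\sum_{t=1}^k\psi(U_t,\varepsilon_{t+1})\Big\}F(X_{k+1})\Big]=\int F\,\mathsf P_\xi^kp_{\rm in}.\tag{9}$$

**Lemma 3.2.** *Assume* (A1)–(A2), *and let $0<h\le c$ be arbitrary.*

(i) *For all $\xi$ and $k\ge1$, $\mathsf P_\xi^k=\exp\{kh\Lambda(\xi)\}\Pi_\xi+\mathsf R_{k,\xi}$, where $\Pi_0=\Pi$, $\operatorname{Re}\Lambda\le0$ and*

$$\Lambda(\xi)=\nu\{\exp(i\xi\cdot\psi)-1\}+r(\xi),\qquad|r(\xi)|\le Ch\min(|\xi|^2,1).$$

*For a constant $\rho_1<1$ and every multi-index $\alpha$, uniformly in $\xi$,*

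$$|\partial^\alpha r|+\|\partial^\alpha(\Pi_\xi-\Pi)\|\le C_\alpha h,\qquad\|\partial^\alpha\mathsf R_{k,\xi}\|\le C_\alpha\rho_1^k.$$

(ii) *If $\psi$ is scalar and*

$$\sup|\bar\psi|\le Ch,\qquad\Big|\int\bar\psi(u)\,\mathrm du\Big|\le Ch^2,\tag{10}$$

*then $|r''(0)|\le Ch^3$.*

(iii) *If $\psi$ is scalar and $kh\ge1$, the $L^l$ norm of $\sum_{t=1}^k\{\psi(U_t,\varepsilon_{t+1})-h\nu(\psi)\}$ is at most $C_l(kh)^{1/2}$, for every $l$.*

**Proof.** (i) Since $\|\mathsf P\mu\|\le C\int V|\mu|$, inequality (7) gives $\|\mathsf P^k-\Pi\|\le C\rho^k$. The kernel of $\mathsf D_\xi=\mathsf P_\xi-\mathsf P$ vanishes unless $x\in J_h$. This interval has length $4h$, and $m$ and $\sigma$ are bounded on it. By (A2), therefore,

$$\sup_\xi\|\partial^\alpha\mathsf D_\xi\|\le C_\alpha h,\qquad\mathsf D_0=0.\tag{11}$$

Put $\rho_1=(1+2\rho)/3$. The resolvent of $\mathsf P$ is bounded by $C$ on the set where $|z|\ge\rho_1$ and $|z-1|\ge(1-\rho)/3$. For small $h$, a Neumann series shows that the resolvent of $\mathsf P_\xi$ exists on this set. It also shows that the difference of the two resolvents, and each of its $\xi$-derivatives, is $O(h)$.

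Let $\Pi_\xi$ be the Riesz projection for the circle around 1. Let $\mathsf R_{k,\xi}$ be $(2\pi i)^{-1}$ times the integral of $z^k(z-\mathsf P_\xi)^{-1}$ over $|z|=\rho_1$. These operators satisfy the stated bounds. Since $\|\Pi_\xi-\Pi\|<1$, the projection $\Pi_\xi$ has rank one.

Let $\kappa(\xi)$ be the corresponding eigenvalue, with eigenvector $w_\xi=\Pi_\xi p/\ell(\Pi_\xi p)$. Then $w_0=p$ and $\|\partial^\alpha(w_\xi-p)\|\le C_\alpha h$. Also $|\kappa|\le1$, because $\mathsf P_\xi$ does not increase the $L^1$ norm. From $\ell\mathsf P=\ell$ we obtain

$$\kappa(\xi)-1=\ell(\mathsf D_\xi w_\xi)=h\nu\{\exp(i\xi\cdot\psi)-1\}+\ell\{\mathsf D_\xi(w_\xi-p)\}.$$

Define $\Lambda=h^{-1}\log\kappa$. Then

$$hr(\xi)=\ell\{\mathsf D_\xi(w_\xi-p)\}+\{\log\kappa(\xi)-\kappa(\xi)+1\}.\tag{12}$$

Each of $\mathsf D_\xi$, $w_\xi-p$ and $\kappa-1$ is $O(h\min(|\xi|,1))$ and has derivatives of order $h$. The bounds on $r$ follow.

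(ii) Dots denote derivatives at $\xi=0$. By (12), $hr''(0)=2\ell(\dot{\mathsf D}\dot w)-\dot\kappa^2$. Condition (10) and the bound on $p'$ give $\dot\kappa=ih\nu(\psi)=O(h^3)$. Differentiating the eigenvalue equation yields

$$\dot w=\mathsf P\dot w+\dot{\mathsf D}p-\dot\kappa p.$$

Each term on the right has Lipschitz constant $O(h)$. For the first term, use $\|\dot w\|\le Ch$ and boundedness of $\partial_yq$. For the second, use boundedness of $\partial_e(f\psi)$ and integration over $J_h$. Consequently

$$\ell(\dot{\mathsf D}\dot w)=ih\int\bar\psi(u)\dot w(x_0+hu)\,\mathrm du=ih\,\dot w(x_0)\int\bar\psi+O(h^4)=O(h^4).$$

(iii) Put $\Lambda_0(\xi)=\Lambda(\xi)-i\xi\cdot\nu(\psi)$. This function and its gradient vanish at zero, and its higher derivatives are bounded. By (9), the characteristic function of the centred sum is

$$\ell(\Pi_\xi p_{\rm in})\exp\{kh\Lambda_0(\xi)\}+\exp\{-ikh\nu(\psi)\xi\}\,\ell(\mathsf R_{k,\xi}p_{\rm in}).$$

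For even $l$, its $l$th derivative at zero is $O\{(kh)^{l/2}+k^l\rho_1^k\}$. This proves (iii). □

The next lemma treats statistics with a quadratic correction. Let

$$Q=\int\{c_{1,v}+W(\chi_{1,v})\}\{c_{2,v}+W(\chi_{2,v})\}\,\mathrm dv.\tag{13}$$

Here $\mathrm dv$ is any measure of total mass at most $C$, $|c_{i,v}|\le C$, and the $\chi_{i,v}$ are local functions. All these objects are non-random and measurable in $v$.

**Lemma 3.3.** *Assume* (A1), (A2) *and* (A4). *Let $\psi$ be a local function satisfying* (10). *Suppose that, for $u$ in a set of Lebesgue measure at least $c$,*

$$c\le|\partial_e\psi(u,e)|\le C\qquad\text{for }1\le e\le2.\tag{14}$$

*Let $S=\beta+W(\psi)+n^{-1/2}Q+R$, where $\beta$ is non-random and $P(|R|>T^{-1/2})\le CT^{-1/2}$. Then* (5) *holds for $S$, with $\tau^2=\nu(\psi^2)\ge c$ and*

$$\gamma_1=\int\{c_{1,v}c_{2,v}+\nu(\chi_{1,v}\chi_{2,v})\}\,\mathrm dv,\qquad
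\gamma_2=\int\{c_{1,v}\nu(\psi\chi_{2,v})+c_{2,v}\nu(\psi\chi_{1,v})\}\,\mathrm dv,$$

$$\gamma_3=\tfrac16\nu(\psi^3)+\int\nu(\psi\chi_{1,v})\nu(\psi\chi_{2,v})\,\mathrm dv.$$

**Proof.** We may take $\beta=0$. For $u$ as in (14), the map $e\mapsto\psi(u,e)$ takes $[1,2]$ monotonically onto an interval of length $b\ge c$. A change of variables gives

$$\int_1^2\{1-\cos(\xi\psi(u,e))\}\,\mathrm de\ge c\Big\{b-\frac{2|\sin(\xi b/2)|}{|\xi|}\Big\}\ge c\min(\xi^2,1).$$

Thus $\nu(1-\cos\xi\psi)\ge c\min(\xi^2,1)$. Letting $\xi\to0$ gives $\tau^2\ge c$. By Lemma 3.2(i),

$$\operatorname{Re}\Lambda(\xi)\le-c\min(\xi^2,1)\qquad\text{for all real }\xi.\tag{15}$$

*Removing a block.* Let $k=\lfloor T^{3/4}\rfloor$. Define $W^\flat$ like $W$, but summing only over $t>k$. Define $Q^\flat$ by (13) with $W^\flat$ in place of $W$. Lemma 3.2(iii) and the inequalities of Hölder and Minkowski show that the $L^{20}$ norms of $Q^\flat$ and $Q-Q^\flat$ are at most $C$ and $CT^{-1/8}$, respectively. Hence

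$$P(n^{-1/2}|Q-Q^\flat|>T^{-1/2})\le C(T^{-1/40})^{20}=CT^{-1/2}.$$

Since $G'$ is bounded, it suffices to prove (5) for $S^\flat=W(\psi)+n^{-1/2}Q^\flat$.

The Fourier–Stieltjes transform of $G$ is

$$\hat G(\omega)=\exp(-\tau^2\omega^2/2)\big[1+n^{-1/2}\{i\omega\gamma_1+(i\omega)^2\gamma_2+(i\omega)^3\gamma_3\}\big].$$

Esseen's smoothing inequality (Petrov 1975, Section V.1) bounds the error in (5) by

$$C\int_{-T}^T\frac{|\mathrm E\exp(i\omega S^\flat)-\hat G(\omega)|}{|\omega|}\,\mathrm d\omega+\frac{C\sup|G'|}T.\tag{16}$$

We split the integral at $|\omega|=\omega_0=T^{1/8}\log T$.

*High frequencies.* The variable $S^\flat$ is the sum of the first $k$ terms of $W(\psi)$ and a function of $X_{k+1},\dots,X_T$. By (9) and (15), for $|\omega|\ge\omega_0$,

$$|\mathrm E\exp(i\omega S^\flat)|\le\int|\mathsf P^k_{\omega/\sqrt n}\,p_{\rm in}|\le C\exp\{-ckh\min(\omega^2/n,1)\}+C\rho_1^k\le C\exp(-c\log^2T).$$

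The same bound holds for $\hat G$. This range therefore contributes $O(T^{-1})$ to (16).

*Low frequencies.* Fix $v$, omit it from the notation, and apply Lemma 3.2 to $(\psi,\chi_1,\chi_2)$. Put $\xi=(\omega,\omega_1,\omega_2)/\sqrt n$ and $\xi'=(\omega,0,0)/\sqrt n$. Using (9) on the two blocks gives

$$\begin{aligned}\Psi(\omega,\omega_1,\omega_2)&:=\mathrm E\exp\big[i\{\omega W(\psi)+\omega_1W^\flat(\chi_1)+\omega_2W^\flat(\chi_2)\}\big]\\
&=\ell(\Pi_\xi\Pi_{\xi'}p_{\rm in})\exp\{kh\Lambda_0(\xi')+(n-kh)\Lambda_0(\xi)\}+\text{remainder}.\end{aligned}$$

The remainder vanishes at the origin. Together with its derivatives of order at most 2, it is $O(T^2\rho_1^k)$. The factor $\ell(\Pi_\xi\Pi_{\xi'}p_{\rm in})$ equals 1 at the origin, and its first and second derivatives are $O(hn^{-1/2})$.

At $\omega_1=\omega_2=0$, parts (i) and (ii) of Lemma 3.2 show that the exponent is

$$-\frac{\tau^2\omega^2}2+\frac{(i\omega)^3\nu(\psi^3)}{6\sqrt n}+O\Big(h^3\omega^2+\frac{h|\omega|^3}{\sqrt n}+\frac{\omega^4}n\Big).$$

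All terms after the first tend to zero uniformly for $|\omega|\le\omega_0$. In this range, therefore,

$$\mathrm E\exp\{i\omega W(\psi)\}=\exp\Big(-\frac{\tau^2\omega^2}2\Big)\Big\{1+\frac{(i\omega)^3\nu(\psi^3)}{6\sqrt n}+O\big(T^{-3/5}(|\omega|+\omega^6)\big)\Big\}+O\Big(\frac{|\omega|}{T^2}\Big).\tag{17}$$

Note that $kh/n+n^{-1/2}\le Ch$. Hence, at $\omega_1=\omega_2=0$, the $\omega_j$-derivative of the exponent is $-\omega\nu(\psi\chi_j)+O(h(1+\omega^2))$. Its mixed derivative in $\omega_1,\omega_2$ is $-\nu(\chi_1\chi_2)+O(h(1+|\omega|))$. Applying $(c_1-i\partial_{\omega_1})(c_2-i\partial_{\omega_2})$ to $\Psi$ and integrating over $v$ gives

$$\mathrm E[\exp\{i\omega W(\psi)\}Q^\flat]=\exp\Big(-\frac{\tau^2\omega^2}2\Big)\Big\{\gamma_1+i\omega\gamma_2+(i\omega)^2\Big(\gamma_3-\frac{\nu(\psi^3)}6\Big)+O\big(h(1+|\omega|^5)\big)\Big\}+O(T^{-2}).\tag{18}$$

Finally,

$$\mathrm E\exp(i\omega S^\flat)=\mathrm E\exp\{i\omega W(\psi)\}+i\omega n^{-1/2}\mathrm E[\exp\{i\omega W(\psi)\}Q^\flat]+O(\omega^2/n).$$

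By (17) and (18), the range $|\omega|\le\omega_0$ contributes at most $C(T^{-3/5}+\omega_0^2/n)$ to (16). This is $O(T^{-11/20}\log^2T)$, which proves the lemma. □

It remains to put the three statistics into this form. Write $m_u,\sigma_u,p_u$ for the values of $m,\sigma,p$ at $x_0+hu$. Put $a=\nu(K)=p_0+O(h)$ and

$$y_0=\sigma_ue+m_u-m_0,\qquad y_1=y_0^2-\sigma_0^2,\qquad y_2=\sigma_u^2e^2-\sigma_0^2,$$

$$\psi_j=K(u)y_j/a,\qquad\beta_j=\sqrt n\,\nu(\psi_j),\qquad Y_j=\beta_j+W(\psi_j).$$

For $|v|\le1$, define

$$\zeta_v=K(u-v)(\sigma_ue+m_u-m_v),\qquad b(v)=\sqrt n\,\nu(\zeta_v),\qquad Z(v)=b(v)+W(\zeta_v),$$

$$H(v)=W\big(K(u)\sigma_ue\,1\{u\ge v\}\big).$$

Since $K$ is Lipschitz, $Z$ is absolutely continuous and $Z'(v)=b'(v)+W(\partial_v\zeta_v)$ almost everywhere. Here $\partial_v\zeta_v$ is a local function. Put

$$Q_0=-Y_0W(K)/a,\qquad Q_1=-Y_1W(K)/a-Y_0^2,$$

$$Q_2=-Y_2W(K)/a-\frac2{p_0^2}\Big\{H(-1)Z(-1)+\int_{-1}^1HZ'\Big\}+\frac1{p_0^2}\int_{-1}^1KZ^2.$$

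**Lemma 3.4.** *Under* (A1)–(A4), *each $S_j$ satisfies the conditions of Lemma* 3.3 *with $(\beta,\psi,Q)=(\beta_j,\psi_j,Q_j)$. The resulting parameters $\beta,\tau,\gamma_1,\gamma_2,\gamma_3$ are bounded. They change by at most $C\Delta$ when the model is replaced by pilots satisfying* (A1)–(A3).

**Proof.** Let $F\in C^2(J_h)$ and $x=x_0+hv$, $|v|\le1$. Taylor's formula and symmetry of $K$ give

$$\begin{aligned}&\int K(u)\{F(x+hu)-F(x)\}p(x+hu)\,\mathrm du\\
&\quad=h^2\int\!\!\int_0^1u^2K(u)\{F'(x)p'(x+\theta hu)+(1-\theta)F''(x+\theta hu)p(x+hu)\}\,\mathrm d\theta\,\mathrm du.\end{aligned}\tag{19}$$

With $F=m$, this represents $b(v)/\sqrt n$. With $v=0$ and $F=m$, $\sigma^2+(m-m_0)^2$ or $\sigma^2$, it represents $a\beta_j/\sqrt n$ for $j=0,1,2$. Differentiating the left-hand side for $F=m$ gives

$$b'(v)=\sqrt n\,h^2\int\!\!\int_0^1uK(u)\{m''(x+\theta hu)p(x+hu)+m'(x+\theta hu)p'(x+hu)\}\,\mathrm d\theta\,\mathrm du.\tag{20}$$

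Thus $\beta_j$, $b$ and $b'$ are bounded, and each $Q_j$ has the form (13). Condition (10) follows from (A3) and symmetry of $K$. Condition (14) holds on an interval where $|K|\ge c$, because $\sigma\geq1/M$ and $m_u-m_0=O(h)$.

Now replace the model by the pilots. By (19), (20) and Lemma 3.1, the quantities $a$, $p_0$, $\beta_j$, $b(v)$ and $b'(v)$ change by at most $C\Delta$. So do the coefficients of all local functions in $\psi_j$ and $Q_j$. Moreover, $|\tilde\nu(\chi)-\nu(\chi)|\le C\Delta$ for any product $\chi$ of at most three local functions, since $\int(1+|e|)^6|\tilde f-f|\le C\|\tilde f-f\|_*$. The formulae in Lemma 3.3 now give the assertions about the parameters.

We still have to bound the remainders. For functions on $[-1,1]$, put $|F|_\circ=|F(-1)|+(\int F'^2)^{1/2}$. Then $\sup|F|\le\sqrt2|F|_\circ$ and $|F_1F_2|_\circ\le C|F_1|_\circ|F_2|_\circ$. Let

$$A(v)=\frac1n\sum_tK(U_t-v)=\int K(u)p_{u+v}\,\mathrm du+n^{-1/2}W(K(\cdot-v)).$$

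By Lemma 3.2(iii) and Minkowski's inequality, each of $|Z|_\circ$, $h^{-1}|A-p_0|_\circ$ and $(\int H^2)^{1/2}$ has bounded moments of all orders. In particular, the event $\mathcal E=\{|A-p_0|_\circ\le p_0/4\}$ has probability at least $1-C/T$. On this event $A\ge p_0/2$.

Write $\mathcal O(\epsilon)$ for a variable whose restriction to $\mathcal E$ has $L^l$ norm at most $C_l\epsilon$ for every $l$. Then

$$\sqrt n\,\frac{\sum_tK(U_t)y_j(U_t,\varepsilon_{t+1})}{\sum_tK(U_t)}=\frac{Y_j}{1+n^{-1/2}W(K)/a}=Y_j-\frac{Y_jW(K)}{a\sqrt n}+\mathcal O(n^{-1}).\tag{21}$$

The left-hand side equals $S_0$ for $j=0$, and $S_1+n^{-1/2}S_0^2$ for $j=1$. Hence $S_j=Y_j+n^{-1/2}Q_j+\mathcal O(n^{-1})$ for $j=0,1$.

For $j=2$, put $e_t=\sigma(X_t)\varepsilon_{t+1}$ and $\Gamma(v)=\sqrt n\{\hat m_h(x_0+hv)-m_v\}$. On $\mathcal E$ we have $\Gamma=Z/A$, so that $|\Gamma-Z/p_0|_\circ=\mathcal O(h)$. The residual in (3) is $e_t-n^{-1/2}\Gamma(U_t)$. Thus $S_2$ is the left-hand side of (21) plus

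$$\frac1{\sqrt n\,A(0)}\Big\{-\frac2{\sqrt n}\sum_tK(U_t)e_t\Gamma(U_t)+\frac1n\sum_tK(U_t)\Gamma^2(U_t)\Big\}.$$

Inserting $\Gamma(u)=\Gamma(-1)+\int_{-1}^11\{u\ge v\}\Gamma'(v)\,\mathrm dv$ gives

$$\frac1{\sqrt n}\sum_tK(U_t)e_t\Gamma(U_t)=H(-1)\Gamma(-1)+\int H\Gamma'=\frac1{p_0}\Big\{H(-1)Z(-1)+\int HZ'\Big\}+\mathcal O(h).$$

The same identity for $\Gamma^2$, with $W(K1_{[v,1]})$ in place of $H(v)$, gives

$$\frac1n\sum_tK(U_t)\Gamma^2(U_t)=\int K(v)\Gamma^2(v)p_v\,\mathrm dv+\mathcal O(n^{-1/2})=\frac1{p_0}\int KZ^2+\mathcal O(h).$$

In all three cases, therefore, $S_j=Y_j+n^{-1/2}Q_j+\mathcal O(T^{-3/5})$. Markov's inequality with the fifth moment, together with the bound on $P(\mathcal E^c)$, gives the required estimate for $R$. □

### 3.2. Proof of Theorem 2

All bounds in this subsection are uniform over $\Theta_s$. Note that $(Tg)^{-1/2}=g^s$ and $h/g\to0$. By construction, the pilots satisfy (A1)–(A2) with enlarged constants. We show that they satisfy (A3) with probability tending to one, and that $\Delta=O_P(g^{s-2})$. As $T^{-1/2}=o(r_T)$, Theorem 1 then gives the result.

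Put $\mu_0=p$, $\mu_1=mp$ and $\mu_2=(m^2+\sigma^2)p$. Then $\mathrm E\hat\mu_k=L_g*\mu_k$. Since $\sigma\ge1/M$ and $f\in\mathcal F_s$,

$$\|q(y,\cdot)\|_{s,x}\le C\sigma(y)^{-1}\{1+|x-m(y)|/\sigma(y)\}^{-4}.$$

Integration against $p(y)$ gives $\|p\|_{s,x}\le C$ and $\int V^2(x)\|p\|_{s,x}\,\mathrm dx\le C$. The product rule and the moment conditions on $L$ now yield

$$|(L_g*\mu_k-\mu_k)^{(i)}(x)|\le Cg^{s-i}V^k(x)\|p\|_{s,x},\qquad i,k\le2.\tag{22}$$

*Local error.* Apply Lemma 3.2(iii) with bandwidth $g$ to the local functions

$$L^{(i)}(v-u)\{m(x_0+gu)+\sigma(x_0+gu)e\}^k,\qquad|v|\le1,\quad i\le3.$$

It shows that $\hat\mu_k^{(i)}(x_0+gv)$ has standard deviation at most $Cg^{s-i}$. The supremum of a function on $[-1,1]$ is bounded by the sum of the $L^1$ norms of the function and its derivative. Together with (22), this gives

$$\mathrm E\sup_{|x-x_0|\le g}|\hat\mu_k^{(i)}(x)-\mu_k^{(i)}(x)|\le Cg^{s-i},\qquad i\le2.$$

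Near $x_0$, both $p$ and $\sigma$ are bounded below, so $(m,\sigma)$ is a smooth function of $(\mu_0,\mu_1,\mu_2)$. Also, $(m(x),\sigma(x))$ has distance at least $c$ from the boundary of the truncation set. With probability tending to one, the projection is therefore inactive on $[x_0-g,x_0+g]\supset J_h$. Hence (A3) holds for the pilots with probability tending to one, and $\delta_{\rm loc}=O_P(g^{s-2})$.

*Global error of $\tilde m$ and $\tilde\sigma$.* We claim that

$$p\,d\le C\sum_{k=0}^2V^{2-k}|\hat\mu_k-\mu_k|.\tag{23}$$

Where $\hat\mu_0<p/2$, this follows from $p\le2|\hat\mu_0-\mu_0|$. Elsewhere,

$$p\,|\hat\mu_k/\hat\mu_0-\mu_k/\mu_0|\le2|\hat\mu_k-\mu_k|+CV^k|\hat\mu_0-\mu_0|.$$

The projection is a contraction and $|\check\sigma-\sigma|\le M|\check\sigma^2-\sigma^2|$. Treating the cases $|\check m-m|\ge1$ and $|\check m-m|<1$ separately, we find

$$d\le C|\hat\mu_2/\hat\mu_0-\mu_2/\mu_0|+CV|\check m-m|.$$

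This proves (23).

Fix $x$, and put $\xi_t=L_g(x-X_t)X_{t+1}^k$ and $\pi_g(x)=\int_{x-g}^{x+g}p$. Then

$$\mathrm E\xi_t^2\le Cg^{-2}V^{2k}(x)\pi_g(x),\qquad\mathrm E\{|\xi_t|V(X_{t+1})\}\le Cg^{-1}V^{k+1}(x)\pi_g(x).$$

Since $|\mathrm E(\xi_t\mid X_t)|\le Cg^{-1}V^k(x)$, inequality (7) gives, for $l\ge1$,

$$|\mathrm E(\xi_{t+l}\mid X_{t+1})-\mathrm E\xi_t|\le C\rho^lg^{-1}V^k(x)V(X_{t+1}).$$

Summing the covariances, we obtain $\operatorname{var}\hat\mu_k(x)\le C(Tg^2)^{-1}V^{2k+1}(x)\pi_g(x)$. By the Cauchy–Schwarz inequality and the bound on the seventh moment,

$$\int V^{5/2}\pi_g^{1/2}\le\Big(\int V^{-2}\Big)^{1/2}\Big(\int V^7\pi_g\Big)^{1/2}\le Cg^{1/2}.$$

Combining this with (22) and (23) gives

$$\mathrm E\int d(x)p(x)\,\mathrm dx\le Cg^s.\tag{24}$$

*Error of $\tilde f$.* By (7) and Chebyshev's inequality, $\#I\ge cT$ with probability tending to one. For $t\in I$, let $f_t$ be the conditional density of $\hat\varepsilon_{t+1}$ given $X_0,\dots,X_t$. The pilots $\tilde m$ and $\tilde\sigma$ are measurable with respect to these variables. Thus $f_t$ is the density of $a_t+b_t\varepsilon_1$, where $c\le b_t\le C$ and $|a_t|+|b_t-1|\le Cd(X_t)$. Hence $\|f_t-f\|_2\le Cd(X_t)$, where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. Write

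$$\#I\,(\check f-f)=\sum_{t\in I}\{L_g(\cdot-\hat\varepsilon_{t+1})-L_g*f_t\}+\sum_{t\in I}L_g*(f_t-f)+\#I\,(L_g*f-f).$$

The first sum is an $L^2$-valued martingale, and its expected squared norm is at most $CT/g$. For the second sum, note that, given $X_0,\dots,X_{T_1+1}$, each later $X_t$ has a density bounded by $C$. Since $p\ge c$ on $[x_0-1,x_0+1]$, (24) bounds the expected norm of this sum by $CTg^s$. Finally, $\|L_g*f-f\|_2\le Cg^s$. Therefore

$$\|\tilde f-f\|_2\le\|\check f-f\|_2=O_P(g^s).$$

The function $u=\tilde f-f$ has bounded Hölder norm of order $s$. Comparing it with $L_g*u$ gives, for $i\le1$,

$$\sup|u^{(i)}|\le\|L_g^{(i)}\|_2\|u\|_2+Cg^{s-i}=O_P(g^{s-3/2}).$$

The rapid decay of $u$ and $u'$ implies $\|u\|_*\le C_\eta\{\sup(|u|+|u'|)\}^{1-\eta}$ for each $0<\eta<1$. Taking $\eta=1/(4s)$ and using (24), we obtain $\delta=O_P(g^{s-7/4})$. Thus $\delta\log(2+1/\delta)=o_P(g^{s-2})$, as required. □

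### 3.3. Proof of Theorem 3

We use Le Cam's two-point method; see Tsybakov (2009, Chapter 2). Let $\varphi$ be infinitely differentiable and supported in $[-1,1]$, with $\varphi(u)=u^2$ for $|u|\le1/2$. Put $\varphi_T(x)=\epsilon g^s\varphi((x-x_0)/g)$.

The first model is $\theta_0=(0,1,\phi)$. The second is $\theta_1=(\varphi_T,1,\phi)$ if $j=0$, and $\theta_1=(0,\sqrt{1+\varphi_T},\phi)$ if $j=1,2$. We have $\|\varphi_T\|_{s,x}\le C\epsilon$, $\sup|\varphi_T|\to0$ and $\int|x|^7\phi(x)\,\mathrm dx<39$. Both models therefore belong to $\Theta_s$ for small $\epsilon$ and large $T$.

Under $\theta_0$ we have $\beta_j=0$. Under $\theta_1$,

$$\beta_j=\epsilon g^{s-2}\sqrt n\,h^2a^{-1}\int u^2K(u)p_u\,\mathrm du,$$

so that $|\beta_j|\ge c\epsilon r_T$. The distance $\Delta$ between the two models is $O(r_T)$. By Lemma 3.4, the two correction terms in (6) differ by $O(n^{-1/2}r_T)$. Evaluating (5) at $z=0$ now shows that, for large $T$,

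$$d_{\rm K}\{\mathcal L_j(\theta_0),\mathcal L_j(\theta_1)\}\ge c\epsilon r_T-C(n^{-1/2}r_T+T^{-1/2})\ge2c_1r_T,\tag{25}$$

where $c_1>0$ depends on $\epsilon$.

Start both chains from $N(0,1)$. The Kullback–Leibler divergence between the laws of the two samples, computed under $\theta_0$, is at most

$$CT\int\varphi_T^2\phi\le C\epsilon^2Tg^{2s+1}=C\epsilon^2.$$

The stationary law under $\theta_1$ converges to $N(0,1)$ in total variation, by the proof of Lemma 3.1. By Pinsker's inequality, the two stationary samples are therefore within total variation distance $1/2$ for small $\epsilon$ and large $T$.

By (25), the events $\{d_{\rm K}(\hat{\mathcal L},\mathcal L_j(\theta_i))<c_1r_T\}$, $i=0,1$, are disjoint. The two error probabilities thus add up to at least $1/2$. □

### 3.4. Proof of Theorem 4

We use the notation of Lemma 3.4 with $j=0$. In particular, $\tau^2=\nu(\psi_0^2)\to\sigma_0^2\int K^2/p_0$.

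(i) Given the data, the bootstrap statistic is a sum of independent variables. Its mean and variance are

$$\hat\beta=\frac{\sum_tK(U_t)\{\tilde m(X_t)-\tilde m(x_0)\}}{\sqrt n\,A(0)},\qquad\hat\tau^2=\frac{\sum_tK^2(U_t)v_t}{nA^2(0)}.$$

Here $v_t=\tilde\sigma^2(X_t)$ for the regression bootstrap, and $v_t=\{e_t-n^{-1/2}\Gamma(U_t)\}^2$ for the wild bootstrap.

For $s>11/3$ we have $\delta_{\rm loc}=O_P(r_T)=o_P(h)$. Also $\sup|\Gamma|=O_P(1)$. Lemma 3.2(iii) then gives, for both schemes,

$$\hat\tau^2=\nu(K^2\sigma_u^2)/a^2+O_P(r_T+n^{-1/2})=\tau^2+o_P(h).$$

Moreover, $n^{-1}\sum_t|K(U_t)|^3v_t^{3/2}=O_P(1)$. By the Berry–Esseen theorem, $\mathcal L_{\rm F}$ is within $O_P(n^{-1/2})$ of $N(\hat\beta,\hat\tau^2)$. By (5), $\mathcal L_0$ is within $O(n^{-1/2})$ of $N(\beta_0,\tau^2)$.

Symmetry of $K$ gives $hn^{-1/2}\sum_tU_tK(U_t)=h\sqrt n\,\nu(uK)+hW(uK)=O_P(1)$. A Taylor expansion therefore shows that replacing $\tilde m$ by $m$ changes $\hat\beta$ by $O_P(\delta_{\rm loc})$. Hence

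$$\hat\beta=\frac{a\beta_0+W\big(K(u)(m_u-m_0)\big)}{A(0)}+o_P(h)=\beta_0+\frac{hm'(x_0)}{p_0}W(uK)+o_P(h).$$

It follows that

$$d_{\rm K}(\mathcal L_{\rm F},\mathcal L_0)=\frac{h\,|m'(x_0)|\,|W(uK)|}{\sqrt{2\pi}\,p_0\tau}+o_P(h).$$

By (9) and Lemma 3.2(i), $W(uK)$ converges in distribution to $N(0,p_0\int u^2K^2)$. This proves (i).

(ii) Since $\nu(\psi_0K)=O(h)$, Lemma 3.3 gives

$$\gamma_3=\frac{\nu(\psi_0^3)}6-\frac{\tau^2\nu(\psi_0K)}a\ \longrightarrow\ \frac{\sigma_0^3\,\mathrm E\varepsilon_1^3\int K^3}{6p_0^2}\ne0.$$

For a distribution function $F$, consider the second difference of $y\mapsto\Phi^{-1}\{F(\beta_0+\tau y)\}$ at the points $-1,0,1$. It vanishes if $F$ is normal. For the distribution function of $S_0$, it equals $-2n^{-1/2}\gamma_3/\tau^3+O(T^{-1/2})$, by (5) and (6). As $\Phi^{-1}$ is Lipschitz near $\Phi(-1)$, $\Phi(0)$ and $\Phi(1)$, every normal law has distance at least $cn^{-1/2}$ from $\mathcal L_0$ for large $T$, with $c>0$ depending on the model. □
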